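\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Sg}{\mathbf{S}}
\newcommand{\tht}{\boldsymbol{\theta}}
\newcommand{\Tht}{\boldsymbol{\Theta}}
\newcommand{\gam}{\boldsymbol{\gamma}}
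\newcommand{\del}{\boldsymbol{\delta}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\zet}{\boldsymbol{\zeta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Predicting Few-Step Deep Fine-Tuning on Sub-Gaussian Features From Sublinearly Many Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the loss that a deep network will reach by end-to-end fine-tuning can be known from fewer labels than the fine-tuning itself needs. We prove that it can under three assumptions: the $d$-dimensional input features have a known sub-Gaussian distribution, fine-tuning consists of a fixed number of population gradient steps, and the per-example loss and gradients satisfy a moment and continuity condition along the run. The labels follow no model, and the network may be nonconvex and of any width, with every layer trained. Then $\exp(\eps^{-C})\,d^{1-\eps^{C}}$ labeled examples determine the whole loss curve to within $\eps$, through statistics built from pairwise kernel evaluations. The exponent is optimal up to the power of $\eps$: a single ReLU neuron on Gaussian features needs $d^{1-O(\eps)}$ labels for prediction, and $\Omega(d)$ for training. The proof rests on a structural theorem under the same assumptions. Up to error $\eps$, the fine-tuned network is a member of a finite, label-independent library plus a first-layer adapter of rank $\eps^{-C}$. Our guarantees concern the number of labels and not the running time.
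\end{abstract}

\section{Introduction}
\IEEEPARstart{K}{nowing} whether a pre-trained module is worth reusing, before paying to train on top of it, is a basic requirement of modular deep learning. Duan, Yu, and Pr\'{i}ncipe~\cite{duan} proposed to score a frozen module by pairwise kernel evaluations on a small labeled subset of the target task. Their score ranked tasks well in experiments. Its justification applies to a linear output module, and they left a rigorous study of the problem open.

Their proposal raises a sharp question. Does a sample that is too small to train on already reveal what training would achieve? For linear least squares, and for logistic regression with Gaussian features and a correctly specified model, the answer is yes~\cite{dicker,kong}. Kong and Valiant~\cite{kong} ask about richer models and losses. The case of most interest in transfer learning is a nonlinear network whose layers are all tuned by backpropagation.

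In this paper, we answer the question for that case. Let a frozen module produce sub-Gaussian features in $\R^d$, whose distribution is known from unlabeled data. Put a trainable network on top, and fine-tune it for a fixed number of gradient steps. If the run meets a regularity condition, its loss curve can be predicted to any fixed accuracy from $O(d^{1-c})$ labels, where $c>0$ does not depend on the dimension or on the number of parameters. Carrying out the training can require $\Omega(d)$ labels. The frozen module may be the identity, so the result also covers training a whole network.

The usual route to such estimates is to approximate the target by a polynomial of low degree in the data distribution. A wide network seems to rule this out, since its output is a general nonlinear function of arbitrarily many unknown pre-activations. We remove the obstacle by showing that backpropagation has a hidden modular structure. The labels select one network from a library of bounded size, and they set a bounded number of input directions. To within any fixed error, they have no other effect.

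Our contributions are the following.
\begin{itemize}
\item For sub-Gaussian features and regular runs of fixed length, full fine-tuning is $\eps$-close to a library lookup plus an adapter of rank $\mathrm{poly}(1/\eps)$. The library does not depend on the labels. (Sec.~\ref{sec:adapter})
\item If the feature distribution is also known, the loss curve can be estimated to within $\eps$ from $O_\eps(d^{1-\mathrm{poly}(\eps)})$ labels. We give sufficient conditions for regularity of deep networks in the feature-learning scaling. (Sec.~\ref{sec:predict})
\item For one neuron and Gaussian features, the saving in the exponent is $O(\eps)$. There is no saving if one wants the trained model, the globally optimal loss, or the loss after $O(\log d)$ steps. (Sec.~\ref{sec:limits})
\end{itemize}

\section{Notations and Background}

\subsection{Notations}
Vectors and matrices are bold. The norm $\|\cdot\|$ is Euclidean, also on tuples, and $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ are the Frobenius and operator norms. We write $\gam$ for a standard Gaussian vector that is independent of everything else. The letter $C_0$ denotes absolute constants. Constants may change from line to line, and all functions are assumed measurable.

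\subsection{Features, Tasks, and Fine-Tuning}
Let $\x\in\R^d$ be the output of the frozen module, so that its kernel is $\ip{\x}{\x'}$. We assume that $\x$ is \emph{$L$-sub-Gaussian} for some $L\geq1$:
\begin{equation}
\E\exp\left(\ip{\vv}{\x}^2/L^2\right)\leq2\quad\text{whenever }\|\vv\|=1.
\end{equation}
The coordinates may be dependent, and the covariance may be singular. The $L^q$ norm of $\ip{\vv}{\x}$ is at most $C_0L\sqrt q\,\|\vv\|$. For every matrix $\B$ and random vector $\va$,
\begin{align}
&\E\|\B\x\|^2\leq L^2\|\B\|_F^2,\quad \E\|\B\x\|^4\leq2L^4\|\B\|_F^4,\label{eq:f1}\\
&\|\E[\va\x^\top]\|_F^2\leq L^2\,\E\|\va\|^2.\label{eq:f2}
\end{align}
A \emph{task} is an arbitrary conditional distribution of a label $y\in\{1,\ldots,K\}$ given $\x$.

The trainable network has a first layer $\W\in\R^{m\times d}$ and any number of further parameters $\tht$. Its loss on one example is $\ell(\x,y,\z,\tht)$, evaluated at $\z=\W\x$. We treat $\ell$ as a black box. Write
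\begin{equation}
\g=\nabla_{\z}\ell,\quad \h=(\nabla_{\tht}\ell,\ell),\quad \Gamma=(\g,\h),
\end{equation}
where any fixed convention is used at kinks. Thus $\Gamma$ is the output of one forward and backward pass.

Starting from given parameters $\p_0=(\W_0,\tht_0)$, fine-tuning takes $T$ steps of given sizes $\eta_t\in(0,1]$:
\begin{equation}\label{eq:gd}
\W_{t+1}=\W_t-\eta_t\E[\g\x^\top],\quad \tht_{t+1}=\tht_t-\eta_t\E[\nabla_{\tht}\ell].
\end{equation}
Here everything is evaluated at $\p_t=(\W_t,\tht_t)$. The test loss after $t$ steps is $\tau_t=\E\,\ell(\x,y,\W_t\x,\tht_t)$.

Eq.~\ref{eq:gd} describes training with ample labels. Suppose, for example, that $\Gamma$ is bounded and Lipschitz in $(\z,\tht)$. On $N\geq d$ examples, the empirical gradient map is $O(1)$-Lipschitz with high probability, and its mean squared error at each $\p_t$ is $O(d/N)$. Full-batch training therefore stays within $O(\sqrt{d/N})$ of Eq.~\ref{eq:gd} for fixed $T$.

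\subsection{Regular Tasks}
We require stability only near the true trajectory, and only on average. Let $\Gamma_t=\Gamma(\x,y,\W_t\x,\tht_t)$. Let $\osc_t(s)$ be the supremum of $\|\Gamma(\x,y,\z,\tht)-\Gamma_t\|$ over $\|\z-\W_t\x\|\leq s$ and $\|\tht-\tht_t\|\leq s$.

\begin{definition}
Let $\beta\geq1$. A task is \emph{$\beta$-regular}, for a given network, initialization, and step sizes, if for all $t\leq T$ and $s\in(0,1]$,
\begin{equation}
\E\|\Gamma_t\|^4\leq\beta^4,\qquad \E\min\{1,\osc_t(s)\}\leq\beta s^{1/\beta}.
\end{equation}
\end{definition}

If $\Gamma$ is bounded and Lipschitz, every task is regular. The definition also allows discontinuous gradients, as in ReLU networks (Sec.~\ref{sec:apply}).

\section{The Adapter Hidden in End-to-End Training}
\label{sec:adapter}

Fix the network and the feature distribution, and let the task vary. The following theorem describes all the networks that fine-tuning can produce. Its proof, like the other proofs, is in the Appendix.

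\begin{theorem}\label{th:structure}
There is a constant $C=C(T,K,L,\beta)$ such that the following holds for every $\eps\in(0,1/2]$. Given a network, an initialization, step sizes, and an $L$-sub-Gaussian feature distribution, there is a list of at most $\exp(\eps^{-C})$ triples $(\hat\W,\hat\tht,\U)$, in which each $\U$ has at most $\eps^{-C}$ columns, with this property. For every $\beta$-regular task and every $t\leq T$, some triple in the list and some matrix $\V$ satisfy
\begin{equation}
\left\|(\W_t,\tht_t)-(\hat\W+\U\V,\hat\tht)\right\|\leq\eps.
\end{equation}
\end{theorem}

\noindent\textbf{Remark:} The bounds do not involve $d$, $m$, or the dimension of $\tht$. The update $\W_t-\W_0$ need not be close to a matrix of low rank. The theorem says that its high-rank part is fixed by $\mathrm{poly}(1/\eps)$ bits of information about the task. The error is in the Frobenius norm, so by Eq.~\ref{eq:f1} it controls the pre-activations.

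The intuition is as follows. Call a matrix \emph{flat} if its operator norm is much smaller than its Frobenius norm. Flat matrices detect the high-rank part of a gradient. For flat $\B$, the length $\|\B\x\|$ exceeds a fixed multiple of $\|\B\|_F$ only with tiny probability. We deduce that a bounded number of examples estimates the gradient against a very large family of flat matrices at once. Those few examples can be labeled in only a few ways. Hence there are only a few possible high-rank parts.

\section{Provably Sublinear Transferability Estimation}
\label{sec:predict}

\subsection{Set-Up, Goal, and an Idea}
The estimator knows the network, the initialization, the step sizes, the constants $L$ and $\beta$, and the distribution of $\x$. The last assumption models abundant unlabeled data. It receives $n$ independent labeled examples and must estimate $\tau_0,\ldots,\tau_T$.

With $n\ll d$, it cannot learn the matrix $\V$ of Theorem~\ref{th:structure}. It can, however, compute with $\V$ symbolically. For example, with $y\in\{\pm1\}$, the vector $\vv=\E[y\x]$ is out of reach, while
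\begin{equation}
\|\vv\|^2=\E\left[yy'\ip{\x}{\x'}\right]
\end{equation}
is an average over pairs. This is the numerator of kernel alignment~\cite{cristianini}, one of the scores of~\cite{duan}.

More generally, take a tree and attach an independent example $(\x_u,y_u)$ to each vertex $u$. Let the $f_u$ be known functions with $\E f_u^4\leq1$. We call
\begin{equation}\label{eq:tree}
\E\Big[\prod_{u}f_u(\x_u,y_u)\prod_{\text{edges }uv}\ip{\x_u}{\x_v}\Big]
\end{equation}
a \emph{tree scalar}. Inserting one more factor $\x_u$ gives a \emph{tree vector}. If the $\vv_i$ are tree vectors and $\E f^4\leq1$, then $\E[f\prod_i\ip{\vv_i}{\x}\,\x]$ is a tree vector, and $\E[f\prod_i\ip{\vv_i}{\x}]$ and $\ip{\vv_1}{\vv_2}$ are tree scalars. A tree scalar with $J$ vertices can be estimated from $O(d^{1-1/J})$ labels. Our plan is to keep the rows of $\V$ as combinations of tree vectors, and to use tree scalars to find the right library entry.

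\subsection{Main Result}

\begin{theorem}\label{th:main}
There is a constant $C=C(T,K,L,\beta)$ such that the following holds for every $\eps\in(0,1/2]$. Given a network, an initialization, step sizes, and a known $L$-sub-Gaussian feature distribution on $\R^d$, there is an estimator that uses at most
\begin{equation}
\exp\left(\eps^{-C}\right)\,d^{\,1-\eps^{C}}
\end{equation}
labeled examples and satisfies, on every $\beta$-regular task,
\begin{equation}
\Pr\Big(\max_{t\leq T}|\hat\tau_t-\tau_t|\leq\eps\Big)\geq1-\eps.
\end{equation}
\end{theorem}

\noindent\textbf{Remark:} Suppose that $N\geq2$ candidate models satisfy the assumptions and that $\eps\leq1/4$. Take the median of the estimates over $O(\log N)$ independent batches, shared by all candidates. By a union bound, this selects a candidate whose fine-tuned loss is within $2\eps$ of the best, with probability $0.99$. Also, the proof never uses that $\Gamma$ consists of derivatives. Its last coordinate can be any other measure of performance for which regularity holds.

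\subsection{Applicability of the Main Result}
\label{sec:apply}
Consider $D$ hidden layers of width $m$ with a Lipschitz activation $\phi$:
\begin{equation}
\z_1=\sqrt m\,\W\x,\quad \z_{l+1}=\Tht_l\,\phi(\z_l)\quad(l<D).
\end{equation}
The logits are $\Tht_D\phi(\z_D)/\sqrt m$, the loss is cross-entropy, and $\tht=(\Tht_1,\ldots,\Tht_D)$. This is the maximal-update scaling~\cite{yang}, in which one step can move a typical neuron by a constant. If $\mathbf r$ is the gradient of the loss in the logits, backpropagation computes
\begin{equation}
\vb_D=\sqrt m\,\Tht_D^\top\mathbf r,\quad \del_l=\phi'(\z_l)\odot\vb_l,\quad \vb_l=\Tht_l^\top\del_{l+1}.
\end{equation}
Write $|\vv|_q=(m^{-1}\sum_i|v_i|^q)^{1/q}$.

\begin{proposition}\label{pr:nets}
Suppose that $\x$ is $L$-sub-Gaussian and that initially $\|\W\|_F\leq B$ and $\|\Tht_l\|_{\op}\leq B$ for all $l$. In each case below, the task is $\beta$-regular with $\beta$ depending only on $B,D,T,K,L$, and $\phi$.
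\begin{enumerate}[label=(\alph*)]
\item $\phi'$ is Lipschitz, and $\E|\vb_l|_4^4\leq B$ for all $l$ throughout the run.
\item $\phi$ is ReLU, the same moment bound holds, and throughout the run the expected fraction of coordinates of each $\z_l$ in $[-u,u]$ is at most $Bu$ for all $u>0$.
\item $\phi$ is bounded and $\phi'$ is Lipschitz. Initially, the columns of $\Tht_1,\ldots,\Tht_{D-1}$ have $\ell_1$ norm at most $B$, and the entries of $\Tht_D$ are at most $B/\sqrt m$ in magnitude.
\end{enumerate}
\end{proposition}

The moment bound says that the backward signal is not carried by a few neurons. Case (c) assumes nothing about the run, so it covers every task. It includes tanh networks with one hidden layer and deep tanh networks with mean-field initialization.

If $\Tht_D$ starts at zero, permuting the classes changes neither the loss curve nor regularity. The implicit labels of~\cite{duan} then suffice: given which pairs in the sample share a class, name the classes at random and apply Theorem~\ref{th:main}.

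\subsection{From Theory to Algorithm}
The estimator stores $\hat\W$, $\hat\tht$, and $\U$ explicitly, and $\V$ symbolically. It simulates one gradient step as follows.
\begin{enumerate}
\item Place a grid on the possible values of $\V\x$. Each grid point and each label define a known backward pass.
\item From these passes and the feature distribution, form a finite list of candidate gradients, each specified up to a low-rank term.
\item On fresh labeled examples, estimate tree scalars that reveal the closest candidate.
\item Use the explicit part of that candidate to update $(\hat\W,\hat\tht)$, and append its low-rank part to $\U$ and $\V$.
\end{enumerate}
We prove that the list in the second step exists. We do not give an efficient way to find it.

\section{The Limits of Prediction}
\label{sec:limits}

In this section, $\x\sim N(\mathbf 0,\mathbf I_d)$, $y\in\{\pm1\}$, the loss of an output $f$ is $\log(1+e^{-yf})$, and all step sizes are one. Let $\psi(z)=\max\{z,-1\}$, a shifted ReLU. A procedure must succeed with probability at least $2/3$ on every task considered.

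\begin{theorem}\label{th:lower}
There are absolute constants $c,C,\beta>0$ such that the following hold for all large $d$.
\begin{enumerate}[label=(\alph*)]
\item Let $f=\psi(\ip{\w}{\x})$ and $\w_0=\mathbf 0$. For $\eps\leq c$ and $d\geq d_0(\eps)$, estimating $\tau_1$ to within $\eps$ on $\beta$-regular tasks requires $d^{1-C\eps}$ labels.
\item For the same network and tasks, producing any predictor with loss at most $\tau_1+c$ requires $cd$ labels.
\item Estimating to within $c$ the infimum over $(a,\w)$ of the loss of $a\psi(\ip{\w}{\x})$, on all tasks, requires $d/10$ labels.
\item Let $f=1-\cos\ip{\w}{\x}$ and $\w_0=\mathbf e_1/d$. Every task is $\beta$-regular for every $T$, but estimating $\tau_T$ to within $c$ for $T=\lceil C\log d\rceil$ requires $d/10$ labels.
\end{enumerate}
\end{theorem}

By Theorem~\ref{th:main} and part (a), the optimal saving in the exponent lies between two powers of $\eps$. Part (b) separates prediction from training. Parts (c) and (d) explain why Theorem~\ref{th:main} concerns a gradient run and why the run must be short.

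Sub-exponential tails would not suffice for Theorem~\ref{th:structure}. Let $\x=\va\otimes\vb$, where $\va,\vb\in\{\pm1\}^q$ are independent and uniform subject to $a_1=1$. Let $\ell=-y\ip{\vb}{\z}/\sqrt q$. On the task $y=a_i$, one step from zero gives $\W_1=(\mathbf e_i^\top\otimes\mathbf I)/\sqrt q$. The difference of two such matrices has $q$ singular values equal to $\sqrt{2/q}$. For fixed $\eps$ and large $q$, no two of these $q$ tasks can share a triple.

\section{Related Work}

\subsection{Transferability Scores}
Besides the proxy objectives of~\cite{duan}, training-free scores include NCE~\cite{tran}, LEEP~\cite{nguyen}, and LogME~\cite{you}. Fine-tuning has also been predicted by linearizing the network~\cite{zancato,deshpande}, which leaves out feature learning. A recent study~\cite{left} uses pairwise moments of a pilot sample to predict accuracy on larger training sets. These methods are practical, whereas ours is an information-theoretic guarantee. To our knowledge, none of them is shown to recover the loss of nonlinear fine-tuning to arbitrary accuracy from $o(d)$ labels.

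\subsection{Estimating Learnability}
Dicker~\cite{dicker} estimated the noise level of a Gaussian linear model from $O(\sqrt d)$ samples. Kong and Valiant~\cite{kong}, the closest earlier work, extended this to least squares with arbitrary labels and known covariance. They obtained a sample size of order $d^{1-\sqrt\eps}$ for linear models with unknown covariance, and they treated classification in the Gaussian logistic model. Their statistics correspond to Eq.~\ref{eq:tree} on paths. Chen, Liu, and Mukherjee~\cite{chen} developed moment methods for generalized linear models. Lee et al.~\cite{lee} estimated the optimal value of a linear bandit with sub-Gaussian contexts by polynomial approximation and U-statistics, a combination that we also use. All of these works concern linear or generalized linear predictors, for which their bounds are stronger than ours.

\subsection{Low-Dimensional Structure in Training}
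Low-rank adaptation~\cite{hu} was motivated by the hypothesis that fine-tuning updates have low intrinsic rank. Low-rank gradients and finite-dimensional descriptions of training have been proved in models with Gaussian or Boolean data and targets that depend on a few directions~\cite{ba,damian,abbe,benarous}. There, the low dimension comes from the target. Theorem~\ref{th:structure} assumes no such structure in the labels.

Tree expansions of iterative algorithms are standard in the analysis of message passing~\cite{bayati}. We also borrow Maurey's sampling argument~\cite{pisier}, the Gaussian linearization of quadratic forms in~\cite{hsu}, the counting of labelings in~\cite{benedek}, and the hidden-direction construction of~\cite{dks}.

\section{Conclusions}
For known sub-Gaussian features and regular runs of fixed length, the outcome of end-to-end fine-tuning can be predicted from polynomially fewer labels than training requires in the worst case. Kernel alignment is the simplest of the statistics involved. Prediction is possible because backpropagation acts, up to a small error, as a library lookup followed by a low-rank adapter.

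Our constants are large, so the estimator is not a practical score. It remains to obtain the same label bound in polynomial time and with a moderate amount of unlabeled data. It also remains to locate the number of steps, between a constant and $O(\log d)$, at which prediction becomes as costly as training.

\clearpage
\appendix

Throughout, a quantity is \emph{polynomial in} $X\geq2$ if it is at most $X^C$ with $C$ depending only on $T,K,L,\beta$.

\bigskip
\noindent\textbf{1. Proving Theorem~\ref{th:structure}}

A \emph{menu} of size $A\geq3$ is a family of maps $\x\mapsto(\g_\alpha(\x),\h_\alpha(\x))$, $\alpha=1,\ldots,A$, with values in the unit ball. A \emph{selector} is a random index $\alpha$, jointly distributed with $\x$. Its \emph{signal} is
\begin{equation}
\Sg=\left(\E[\g_\alpha(\x)\x^\top],\ \E[\h_\alpha(\x)]\right).
\end{equation}
By Eq.~\ref{eq:f2}, $\|\Sg\|\leq L$. A \emph{candidate} is a triple $(\B,\h,\U)$ in which $\U$ has orthonormal columns, $\U^\top\B=\mathbf 0$, $\|\B\|_F\leq L$, and $\|\h\|\leq1$. We identify it with the affine space $\{(\B+\U\V,\h):\V\text{ arbitrary}\}$. The point of this space closest to $(\B^*,\h^*)$ is $(\B+\U\U^\top\B^*,\h)$.

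\begin{lemma}\label{lem:cover}
Fix a menu of size $A$ and $\kappa\in(0,1/2]$, and put $r=(L\log A/\kappa)^{C_0}$. There is a list of at most $e^r$ candidates, each with at most $r$ columns in $\U$, such that the signal of every selector is within $\kappa$ of one of them.
\end{lemma}

\begin{proof}
Set $\rho=\kappa/4$, $k=\lceil(40L/\rho)^2\rceil$, and $N=2A^k+1$. Let $q$ be an integer chosen below, let $b=q^{-1/2}$, and let
\begin{equation}
\mathcal B=\{\B:\|\B\|_F\leq1,\ \|\B\|_{\op}\leq b\}.
\end{equation}
For a symmetric set $\mathcal C\subseteq\mathcal B$, define the seminorm
\begin{equation}
\|(\Del,\h)\|_{\mathcal C}=\sup_{\B\in\mathcal C}\ip{\Del}{\B}+\|\h\|.
\end{equation}

\emph{Step 1: Flat matrices rarely stretch $\x$.} By the inequality of arithmetic and geometric means, $\E e^{\ip{\vv}{\x}}\leq2e^{L^2\|\vv\|^2/4}$. Let $\B\in\mathcal B$ have singular values $s_j$, and put $\lambda=1/(2L^2b^2)$. Then
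\begin{align}
\E e^{\lambda\|\B\x\|^2}&=\E e^{\sqrt{2\lambda}\ip{\gam}{\B\x}}\leq2\,\E e^{\lambda L^2\|\B^\top\gam\|^2/2}\nonumber\\
&=2\prod_j(1-\lambda L^2s_j^2)^{-1/2}\leq2e^{\lambda L^2\|\B\|_F^2}.
\end{align}
Fix a symmetric $\mathcal C\subseteq\mathcal B$ with at most $N^2$ elements. Let $Z(\x)\geq0$ be defined by
\begin{equation}
Z(\x)^2=\max_{\bar\B}\left(\|\bar\B\x\|^2-L^2\|\bar\B\|_F^2\right)_+,
\end{equation}
where $\bar\B$ ranges over averages of $k$ elements of $\mathcal C$, with repetition. These averages lie in $\mathcal B$, so $\E e^{\lambda Z^2}\leq3N^{2k}$. By Jensen's inequality, $\E Z\leq C_0Lbk\sqrt{\log A}$. We choose $q$ of order $(Lk/\rho)^2\log A$ so that $\E Z\leq\rho/16$.

Any $\B\in\conv\mathcal C$ is the mean of an average $\bar\B$ of $k$ independent elements of $\mathcal C$, and $\E\|\bar\B\|_F\leq\|\B\|_F+k^{-1/2}$. By convexity, for all $\x$ and all $\B\in\conv\mathcal C$,
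\begin{equation}\label{eq:stretch}
\|\B\x\|\leq L\|\B\|_F+Lk^{-1/2}+Z(\x).
\end{equation}

\emph{Step 2: $k$ examples estimate a signal.} Take a selector with signal $\Sg=(\B^*,\h^*)$ and $k$ independent copies $(\x_i,\alpha_i)$. Write $\g_i=\g_{\alpha_i}(\x_i)$, and let $\hat\Sg=(\hat\B,\hat\h)$ be the empirical signal. Symmetrization with independent signs $\sigma_i$ gives
\begin{equation}
\E\max_{\B\in\mathcal C}\ip{\hat\B-\B^*}{\B}\leq\frac2k\,\E\max_{\B\in\mathcal C}\sum_i\sigma_i\ip{\g_i}{\B\x_i}.
\end{equation}
Fix the sample. Let $\B_\sigma$ attain the last maximum, and put $\B^{(i)}=\E_\sigma[\sigma_i\B_\sigma]\in\conv\mathcal C$. Bessel's inequality gives $\sum_i\|\B^{(i)}\|_F^2\leq1$. By Eq.~\ref{eq:stretch}, the average of the maximum over the signs is
\begin{equation}
\sum_i\ip{\g_i}{\B^{(i)}\x_i}\leq2L\sqrt k+\sum_iZ(\x_i).
\end{equation}
Since $\E\|\hat\h-\h^*\|\leq k^{-1/2}$, we obtain
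\begin{equation}\label{eq:few}
\E\|\hat\Sg-\Sg\|_{\mathcal C}\leq5Lk^{-1/2}+2\,\E Z\leq\rho/4.
\end{equation}

\emph{Step 3: Counting.} Suppose that there are $N$ signals $\Sg^1,\ldots,\Sg^N$ at pairwise distance greater than $\rho$ in $\|\cdot\|_{\mathcal B}$. For each pair, take a matrix that attains the supremum, together with its negative. This gives a set $\mathcal C$ as in Step 1 for which the distances are unchanged.

Given $\x_1,\ldots,\x_k$, the empirical signal has at most $A^k$ possible values, whatever the selector. Each value is within $\rho/2$ of at most one $\Sg^j$ in $\|\cdot\|_{\mathcal C}$. On the other hand, by Eq.~\ref{eq:few} and Markov's inequality, each $\Sg^j$ is within $\rho/2$ of a possible value with probability at least $1/2$. Taking expectations gives $N/2\leq A^k$, a contradiction. So a maximal separated set of signals has at most $2A^k$ elements. It is a $\rho$-net in $\|\cdot\|_{\mathcal B}$.

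\emph{Step 4: The remainder has low rank.} Given a signal $(\B^*,\h^*)$, take a point $(\B^\circ,\h^\circ)$ of this net within $\rho$ of it. Write the singular value decomposition of $\Del=\B^*-\B^\circ$ as
\begin{equation}
\Del=\sum_{j\leq q}s_j\vu_j\vv_j^\top+\Del',
\end{equation}
where the sum holds the $q$ largest singular values, or all of them if there are fewer. We claim that $\|\Del'\|_F\leq\rho$. Assume $\Del'\neq\mathbf 0$. If $\|\Del'\|_{\op}\leq b\|\Del'\|_F$, then $\Del'/\|\Del'\|_F\in\mathcal B$, and its inner product with $\Del$ is $\|\Del'\|_F$. Otherwise $s_j>b\|\Del'\|_F$ for all $j\leq q$. Then $b\sum_{j\leq q}\vu_j\vv_j^\top\in\mathcal B$, and its inner product with $\Del$ is at least $qb^2\|\Del'\|_F=\|\Del'\|_F$. The claim follows in both cases.

\emph{Step 5: There are few column spaces.} Let $\mathcal Z$ be the set of all $\B^*\vv$, where $(\B^*,\h^*)$ is a signal and $\|\vv\|\leq1$. By Cauchy--Schwarz,
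\begin{equation}
\ip{\gam}{\B^*\vv}\leq L\Big(\E_{\x}\max_\alpha\ip{\gam}{\g_\alpha(\x)}^2\Big)^{1/2}.
\end{equation}
Hence $w=\E\sup_{\z\in\mathcal Z}\ip{\gam}{\z}\leq C_0L\sqrt{\log A}$. Sudakov's inequality~\cite{vershynin} states that $\mathcal Z$ has a $\delta$-net of size at most $\exp(C_0w^2/\delta^2)$. Let $\mathcal N$ be such a net for $\delta=\rho/\sqrt q$.

Each $s_j\vu_j=\B^*\vv_j-\B^\circ\vv_j$ is within $2\delta$ of a difference of two points of $\mathcal N$. Let the columns of $\U$ be an orthonormal basis for the span of these differences. As the $\vv_j$ are orthonormal,
\begin{equation}
\|(\mathbf I-\U\U^\top)\Del\|_F\leq2\delta\sqrt q+\rho=3\rho.
\end{equation}
So the signal is within $4\rho=\kappa$ of the candidate $((\mathbf I-\U\U^\top)\B^\circ,\h^\circ,\U)$. There are at most $2A^k|\mathcal N|^{2q}$ such candidates, each with at most $q$ columns.
\end{proof}

Next we turn a gradient step into a selector. Let $\Sg_t=(\E[\g\x^\top],\E[\h])$, evaluated at $\p_t$. Its last coordinate is $\tau_t$, and the other coordinates form the gradient.

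A \emph{template of size} $R\geq2$ is a triple $(\hat\W,\hat\tht,\U)$ in which $\U$ has $r\leq R$ columns and $\|\U\|_{\op}\leq R$. Given a template and numbers $M,H,\lambda$, divide $[-H,H]^r$ into cubic cells of side $\lambda$, with centers $\z_j$. For each cell $j$ and class $c$, let $(\g_{j,c}(\x),\h_{j,c}(\x))$ be the projection of
\begin{equation}
M^{-1}\,\Gamma(\x,c,\hat\W\x+\U\z_j,\hat\tht)
\end{equation}
onto the unit ball. These maps and the zero map form the \emph{menu of the template}. It does not depend on the task.

A task and a matrix $\V$ define a selector. It chooses $(j,y)$ if $\V\x+\lambda\gam$ lies in cell $j$, and it chooses the zero map if this point lies in no cell. Denote its signal by $\Sg(\V)$.

\begin{lemma}\label{lem:round}
For $\xi\in(0,1/2]$ there are $M\geq1$ and $\eps'\in(0,\xi]$, with $M$ and $1/\eps'$ polynomial in $1/\xi$, such that the following holds. For each $R$, one can choose $H$ and $1/\lambda$ polynomial in $R/\xi$ so that
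\begin{equation}
\|M\,\Sg(\V)-\Sg_t\|\leq\xi
\end{equation}
whenever the task is $\beta$-regular, $t\leq T$, the template has size $R$, $\|\V\|_F\leq R$, and $\|(\hat\W+\U\V,\hat\tht)-\p_t\|\leq\eps'$.
\end{lemma}

\begin{proof}
Let $\bar\Gamma_t$ be the projection of $\Gamma_t$ onto the ball of radius $M$. Then $\E\|\Gamma_t-\bar\Gamma_t\|^2\leq\beta^4/M^2$. Extend the grid to $\R^r$, and let $\hat\z$ be the center of the cell containing $\V\x+\lambda\gam$. We have $\E\|\hat\z-\V\x\|^2\leq4\lambda^2R$.

Take $s\in[\eps',1]$. Consider the event that this cell lies in $[-H,H]^r$ and that both $\|\U(\hat\z-\V\x)\|$ and $\|(\hat\W+\U\V-\W_t)\x\|$ are at most $s/2$. By Markov's inequality, it fails with probability at most
\begin{equation}
\pi=\frac{L^2R^2+\lambda^2R}{H^2}+\frac{16R^3\lambda^2}{s^2}+\frac{4L^2\eps'^2}{s^2}.
\end{equation}
Let $\tilde\Gamma$ be $M$ times the selected menu value. Projection onto a ball is $1$-Lipschitz, so $\|\tilde\Gamma-\bar\Gamma_t\|\leq\osc_t(s)$ on the event. This distance never exceeds $2M$. Therefore
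\begin{equation}
\E\|\tilde\Gamma-\Gamma_t\|^2\leq2\beta^4/M^2+8M^2\left(\beta s^{1/\beta}+\pi\right).
\end{equation}
Choose $M$, then $s$, then $\eps'$, and finally $\lambda$ and $H$, so that the right side is at most $\xi^2/L^2$. Only the last two choices depend on $R$. Eq.~\ref{eq:f2} completes the proof.
\end{proof}

We can now prove Theorem~\ref{th:structure}.

\begin{proof}
We show the following by induction on $t$. For every $\eps\in(0,1/2]$, there are $R$ polynomial in $1/\eps$ and a list of at most $e^R$ templates of size $R$ such that, on every $\beta$-regular task, $\p_t$ is within $\eps$ of $(\hat\W+\U\V,\hat\tht)$ for some listed template and some $\|\V\|_F\leq R$. For $t=0$, take $(\W_0,\tht_0,\mathbf 0)$.

For the step, put $\xi=\eps/8$ and take $M$ and $\eps'$ from Lemma~\ref{lem:round}. Apply the hypothesis with accuracy $\eps'$. The menu of each template has size $A\leq K(2H/\lambda)^R+1$, so $\log A$ is polynomial in $1/\eps$. Apply Lemma~\ref{lem:cover} to each menu with $\kappa=\xi/M$. For each template and each of its candidates $(\B,\h,\U')$, form the new template
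\begin{equation}\label{eq:update}
\left(\hat\W-\eta_tM\B,\ \ \hat\tht-\eta_tM\h^-,\ \ [\U\ \ \U']\right),
\end{equation}
where $\h^-$ is $\h$ without its last coordinate.

Given a task, take its template and its $\V$, and choose a candidate within $\kappa$ of $\Sg(\V)=(\B^*,\h^*)$. Append to $\V$ the rows $-\eta_tM\U'^\top\B^*$, which have Frobenius norm at most $ML$. The resulting parameters are within $\eps'+\xi+M\kappa\leq\eps$ of $\p_{t+1}$. The new size and the logarithm of the number of templates are polynomial in $1/\eps$. The union of the lists over $t\leq T$ proves the theorem.
\end{proof}

\bigskip
\noindent\textbf{2. Proving Theorem~\ref{th:main}}

\begin{lemma}\label{lem:tree}
Let $\Lambda\geq J$. A tree scalar with at most $J$ vertices has an unbiased estimator from $n\geq\Lambda d^{1-1/J}$ examples whose variance is at most $(2LJ)^{C_0J}/\Lambda$.
\end{lemma}

\begin{proof}
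Let $\Phi$ be the integrand of Eq.~\ref{eq:tree}. The estimator averages $\Phi$ over all injections of the vertices into the sample. For a nonempty set $I$ of vertices, let $\Phi_I$ be the conditional expectation of $\Phi$ given the examples at $I$. With $Q=C_0L^2J$, we claim that
\begin{equation}\label{eq:cond}
\E\Phi_I^2\leq Q^{2J}d^{|I|-1}.
\end{equation}

Root the tree at a vertex of $I$. Working from the leaves, define
\begin{equation}
a_u=f_u(\x_u,y_u)\prod_{v\text{ child of }u}\ip{\vm_v}{\x_u}.
\end{equation}
Put $\vm_u=a_u\x_u$ if $u\in I$, and $\vm_u=\E_u[a_u\x_u]$ otherwise, where $\E_u$ integrates the example at $u$. Then $\Phi_I=a_{\mathrm{root}}$. The vectors $\vm_v$ of the children of $u$ are independent of each other and of the example at $u$. If there are $j$ children, H\"older's inequality and sub-Gaussianity give
\begin{align}
\E_u[a_u^2]&\leq Q^{j}\prod_v\|\vm_v\|^2,\\
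\E_u[a_u^2\|\x_u\|^2]&\leq d\,Q^{j+1}\prod_v\|\vm_v\|^2.
\end{align}
For the second bound, expand $\|\x_u\|^2$ into its $d$ coordinates. Also, $\|\E_u[a_u\x_u]\|^2\leq L^2\E_u[a_u^2]$ by Eq.~\ref{eq:f2}. A factor $d$ thus arises only at the vertices of $I$ other than the root. This proves Eq.~\ref{eq:cond}.

Consider two injections whose images share exactly $i$ examples. If $i=0$, the two terms are independent. Otherwise, condition on the shared examples. By Cauchy--Schwarz and Eq.~\ref{eq:cond}, the covariance is at most $Q^{2J}d^{i-1}$. The fraction of such pairs is at most $(J^2/n)^i$. Hence the variance is at most $Q^{2J}\sum_{i=1}^JJ^{2i}d^{i-1}/n^i$. Finally, $d^{i-1}/n^i\leq\Lambda^{-i}d^{i/J-1}\leq1/\Lambda$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\chi(\z)$ be the probability that $\z+\lambda\gam$ lies in a given cube of side $\lambda\leq1$ in $\R^r$, where $r\leq R$. For $\delta\in(0,1/2]$, there is a polynomial $P$ such that
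\begin{equation}
\E\left(\chi(\V\x)-P(\V\x)\right)^2\leq\delta^2\quad\text{whenever }\|\V\|_F\leq R.
\end{equation}
Its degree is at most $J$ and its coefficients have absolute sum at most $e^J$, with $J$ polynomial in $R\log(2/\delta)/\lambda$.
\end{lemma}

\begin{proof}
By Fourier inversion, $\chi(\z)=\int e^{\mathrm i\ip{\zet}{\z}}c(\zet)\,d\zet$, where $|c(\zet)|\leq(\lambda/2\pi)^re^{-\lambda^2\|\zet\|^2/2}$. This is at most the density of $\gam/\lambda$. Define
\begin{equation}
P(\z)=\mathrm{Re}\int_{\|\zet\|\leq\Omega}\ \sum_{j<J}\frac{(\mathrm i\ip{\zet}{\z})^j}{j!}\,c(\zet)\,d\zet.
\end{equation}
The Taylor remainder is at most $|\ip{\zet}{\z}|^J/J!$. By sub-Gaussianity, the $L^2$ error at $\z=\V\x$ is therefore at most
\begin{equation}
\Pr(\|\gam\|>\lambda\Omega)+\left(C_0LR\Omega/\sqrt J\right)^J.
\end{equation}
The first term is at most $2^re^{-\lambda^2\Omega^2/4}$. Take $\Omega=2\lambda^{-1}\sqrt{r+\log(2/\delta)}$ and $J=\lceil(2C_0LR\Omega)^2+\log_2(2/\delta)\rceil$. Each term is then at most $\delta/2$. The coefficients have absolute sum at most $e^{\sqrt r\Omega}\leq e^J$.
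\end{proof}

We can now prove Theorem~\ref{th:main}.

\begin{proof}
A \emph{description of size} $R$ consists of a template of size $R$ and a formula for a matrix $\V$ with $\|\V\|_F\leq R$. The formula gives each row as a finite linear combination of tree vectors with at most $R$ vertices, whose coefficients have absolute sum at most $e^R$. The estimator knows the formula, although it does not know the value of $\V$.

We show the following by induction on $t$. For every $\eps\in(0,1/2]$, there are $R$ polynomial in $1/\eps$ and a procedure that uses at most $e^Rd^{1-1/R}$ labels and returns a description of size $R$. On every $\beta$-regular task, with probability at least $1-\eps$, the parameters $(\hat\W+\U\V,\hat\tht)$ are within $\eps$ of $\p_t$. The case $t=0$ is trivial. The inductive step will also produce $\hat\tau_t$.

Take $\xi=\eps/8$, $M$, $\eps'$, and $\kappa=\xi/M$ as before. Run the procedure for step $t$ with accuracy $\eps'$, and condition on its output. The menu of the template and its list of candidates from Lemma~\ref{lem:cover} are known, because they depend only on the template, the network, and the distribution of $\x$.

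Let $\chi_j$ be the function of Lemma~\ref{lem:poly} for cell $j$. Then
\begin{equation}
\Sg(\V)=\sum_{j,c}\E\left[\chi_j(\V\x)\,1_{\{y=c\}}\,(\g_{j,c}\x^\top,\h_{j,c})\right].
\end{equation}
Replace each $\chi_j$ by its polynomial $P_j$ with $\delta=\kappa/(LA)$, and call the result $\Sg^P=(\B^P,\h^P)$. Eq.~\ref{eq:f2} gives $\|\Sg^P-\Sg(\V)\|\leq\kappa$. Hence $\|\Sg^P\|\leq L+1$, and $\Sg^P$ is within $2\kappa$ of some candidate. Since $\log A$ is polynomial in $1/\eps$, so are the degrees of the $P_j$.

The squared distance from $\Sg^P$ to a candidate $(\B,\h,\U')$ equals $\|\Sg^P\|^2$ plus the score
\begin{equation}\label{eq:score}
\|(\B,\h)\|^2-2\ip{\Sg^P}{(\B,\h)}-\|\U'^\top\B^P\|_F^2.
\end{equation}
The term $\|\Sg^P\|^2$ is the same for all candidates, so we need not estimate it. The first term of the score is known. For the other two, expand each $P_j(\V\x)$ using the formula for $\V$.

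The inner product becomes a combination of tree scalars. The function at the new vertex is
\begin{equation}
1_{\{y=c\}}\left(\ip{\g_{j,c}}{\B\x}+\ip{\h_{j,c}}{\h}\right).
\end{equation}
By Eq.~\ref{eq:f1}, its $L^4$ norm is at most $3L^2$, a factor that we move into the coefficient. Likewise, for each column $\vu$ of $\U'$, the row $\vu^\top\B^P$ becomes a combination of tree vectors, with $1_{\{y=c\}}\ip{\vu}{\g_{j,c}}$ at the new vertex. Its squared norm is then a combination of tree scalars.

In these expansions, the number of vertices and the logarithm of the absolute sum of the coefficients grow only by polynomial amounts. So there is $J$, polynomial in $1/\eps$, such that all trees have at most $J$ vertices, the coefficients of each score have absolute sum at most $e^J$, and there are at most $e^J$ candidates.

Apply Lemma~\ref{lem:tree} on fresh examples. By the triangle inequality in $L^2$, each estimated score has variance at most $e^{2J}(2LJ)^{C_0J}/\Lambda$. Take
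\begin{equation}
\Lambda=e^{3J}(2LJ)^{C_0J}/(\xi\kappa^4).
\end{equation}
Chebyshev's inequality and a union bound show that all scores are within $\kappa^2$ of their estimates with probability at least $1-\xi$. Select the candidate with the smallest estimated score. On this event, its squared distance to $\Sg^P$ is at most $4\kappa^2+2\kappa^2$. If the previous stage also succeeded, Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:final}
\left\|M\left(\B+\U'\U'^\top\B^P,\ \h\right)-\Sg_t\right\|\leq4M\kappa+\xi=5\xi.
\end{equation}

Let $\hat\tau_t$ be the last coordinate of $M\h$. If $t<T$, update the template by Eq.~\ref{eq:update}, and append to $\V$ the formulas for the rows $-\eta_tM\U'^\top\B^P$. These rows always have Frobenius norm at most $M(L+1)$, so the new description has polynomial size. By Eq.~\ref{eq:final}, with probability at least $1-\eps'-\xi\geq1-\eps$, we have $|\hat\tau_t-\tau_t|\leq\eps$, and the new parameters are within $\eps'+5\xi\leq\eps$ of $\p_{t+1}$. Since $\log\Lambda$ is polynomial in $1/\eps$, the number of labels has the required form.

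This completes the induction. Applying it to each $t\leq T$ with $\eps/(T+1)$ in place of $\eps$ proves the theorem.
\end{proof}

\bigskip
\noindent\textbf{3. Proving Proposition~\ref{pr:nets}}

\begin{proof}
Here $C$ depends on $B,D,T,K,L,\phi$. Put $\nu=1+\|\W_t\x\|$. The derivatives are $\g=\del_1/\sqrt m$ and
\begin{equation}
\nabla_{\Tht_l}\ell=\frac{\del_{l+1}\phi(\z_l)^\top}{m}\ \ (l<D),\quad \nabla_{\Tht_D}\ell=\frac{\mathbf r\,\phi(\z_D)^\top}{\sqrt m}.
\end{equation}
While $\|\W_t\|_F$ and the $\|\Tht_l\|_{\op}$ are bounded, we have $|\del_l|_2\leq C$ and $|\phi(\z_l)|_2\leq C\nu$. Hence $\|\Gamma_t\|\leq C\nu$. By Eqs.~\ref{eq:f1} and~\ref{eq:f2}, $\E\|\Gamma_t\|^4\leq C$ and the next step has bounded norm. By induction, these bounds hold for all $t\leq T$.

Now perturb $\W_t\x$ and $\tht_t$ by at most $s\leq1$, and write $\Delta$ for the resulting changes. The forward pass gives $|\Delta\z_l|_2\leq C\nu s$, and the same bound holds for $|\Delta\ell|$, $\|\Delta\mathbf r\|$, and $|\Delta\vb_D|_2$. The backward pass gives
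\begin{align}
|\Delta\del_l|_2&\leq C|\Delta\vb_l|_2+|\vb_l|_4\,|\Delta\phi'(\z_l)|_4,\\
|\Delta\vb_l|_2&\leq Cs+C|\Delta\del_{l+1}|_2.
\end{align}
Moreover, $|\Delta\phi'(\z_l)|_4^4\leq F_l+C\nu^2s$. In case (a) this holds with $F_l=0$, since $\phi'$ is bounded and Lipschitz. In case (b), $F_l$ is the fraction of coordinates of $\z_l$ in $[-\sqrt s,\sqrt s]$, since any other coordinate must move by $\sqrt s$ to change sign. Consequently,
\begin{equation}
\osc_t(s)\leq C\nu^2\Big(1+\sum_l|\vb_l|_4\Big)\Big(s+\sum_lF_l\Big)^{1/4}.
\end{equation}
H\"older's inequality with exponents $2,4,4$ gives $\E\osc_t(s)\leq Cs^{1/8}$. This proves (a) and (b).

In case (c), the initial conditions bound every coordinate of every $\vb_l$ and $\del_l$. One step then changes each entry of $\Tht_l$ by at most $C/m$ for $l<D$, and each entry of $\Tht_D$ by at most $C/\sqrt m$. So the conditions persist for $T$ steps with a larger constant, and (a) applies.
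\end{proof}

\bigskip
\noindent\textbf{4. Proving Theorem~\ref{th:lower}}

Let $\vv$ be uniform on the unit sphere, $u=\ip{\vv}{\x}$, and $\mu=\E|u|/4$.

\begin{lemma}\label{lem:dual}
There is an absolute $c_1>0$ such that, for every large $k$, some $b:\R\to[-1,1]$ is orthogonal under $N(0,1)$ to all polynomials of degree less than $k$ and satisfies $\E[b(u)\psi(\mu u)]\geq c_1/k$.
\end{lemma}

\begin{proof}
By Hahn--Banach, it suffices to show that $\E|\psi(\mu u)-P(u)|\geq c_1/k$ for a best $L^1$ approximation $P$ of degree less than $k$. Such a $P$ has $\E|P|\leq C_0$. Gaussian hypercontractivity~\cite{odonnell} gives $(\E P^2)^{1/2}\leq e^k\,\E|P|$.

Let $\omega^2=8k$. The squared moduli of the Hermite coefficients of $e^{\mathrm i\omega u}$ up to degree $k$ sum to
\begin{equation}
e^{-\omega^2}\sum_{j\leq k}\omega^{2j}/j!\leq2^ke^{-\omega^2/2}.
\end{equation}
Hence $|\E[P(u)e^{\mathrm i\omega u}]|\leq C_0e^{-k/2}$.

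The product of $\psi(\mu u)$ and the Gaussian density has a second derivative equal to a nonzero point mass plus an integrable function. By the Riemann--Lebesgue lemma, $\omega^2|\E[\psi(\mu u)e^{\mathrm i\omega u}]|$ has a positive limit. Testing $\psi(\mu u)-P(u)$ against $e^{\mathrm i\omega u}$ proves the claim.
\end{proof}

We use two standard facts. First, let $|b|\leq1$ be orthogonal to polynomials of degree less than $k$, where $k\geq2$. Its Hermite expansion gives $|\E[b(\ip{\vv}{\x})b(\ip{\vv'}{\x})]|\leq|\ip{\vv}{\vv'}|^k$. Compare at most $n$ examples with uniformly random labels to examples with $\E[y\mid\x]=b(u)$, where $\vv$ has any prior. Their $\chi^2$-divergence satisfies
\begin{equation}\label{eq:chi}
1+\chi^2\leq\E\exp\left(n|\ip{\vv}{\vv'}|^k\right),
\end{equation}
with $\vv'$ an independent copy of $\vv$. Second, let $q$ be the inner product of two independent uniform unit vectors in dimension $d'$. Its even moments are at most those of $N(0,1/d')$, so
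\begin{equation}\label{eq:sphere}
\E e^{\lambda q^2}\leq(1-2\lambda/d')^{-1/2}\quad\text{for }0\leq\lambda<d'/2.
\end{equation}
The loss can be written as $\log(2\cosh(f/2))-yf/2$. We now prove Theorem~\ref{th:lower}.

\begin{proof}
\emph{(a)} Take $b$ from Lemma~\ref{lem:dual}. Each example is of one of two types, with equal probability. The first type has $y=\sign(u)$. The second type has a uniform label under hypothesis $H_0$, and $\E[y\mid\x]=b(u)$ under hypothesis $H_1$.

Under both hypotheses, $\w_1=\E[y\x]/2=\mu\vv$. The pre-activation is $0$ at step zero and $\mu u$ at step one, so both tasks are regular with an absolute $\beta$. Their values of $\tau_1$ differ by $\E[b(u)\psi(\mu u)]/4\geq c_1/(4k)$.

Let $n\leq d^{1-1/k}$. Reveal the types, the examples of the first type, and the projection of $\vv$ onto the span of their inputs. This information has the same law under both hypotheses. Let $\rho$ be the squared length of the projection, so that $\E\rho\leq n/d$. Given the revealed information, the remaining component of $\vv$ is uniform on a sphere in a space of dimension $d'\geq d/2$. Two conditionally independent copies therefore satisfy
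\begin{equation}
|\ip{\vv}{\vv'}|^k\leq(\rho+|q|)^k\leq2^k(\rho^k+q^2).
\end{equation}
As $d\to\infty$, we have $n/d\to0$, and $n\rho^k\to0$ in probability because $n(n/d)^k\leq d^{-1/k}$. By Eqs.~\ref{eq:chi} and~\ref{eq:sphere}, the conditional $\chi^2$-divergence for the second type tends to zero in probability. So the total variation distance between the hypotheses tends to zero. Take $k=\lfloor c_1/(9\eps)\rfloor$, for which the two values of $\tau_1$ differ by more than $2\eps$.

\emph{(b)} Let $y=s_{\vv}(\x):=\sign\ip{\vv}{\x}$. Then $\w_1=2\mu\vv$, the task is regular, and $yf>0$ almost surely after one step. So $\tau_1=\log2-2\delta$ for an absolute $\delta>0$. Any predictor $f$ has loss at least $\log2-\E[y\tanh(f/2)]$.

For fixed $f$, let $\mathcal G$ be the set of $\vv$ with $\E[s_{\vv}\tanh(f/2)]\geq\delta$. Take a maximal subset of $\mathcal G$ whose pairwise inner products are at most $\delta^2/2$ in magnitude. Since $|\E[s_{\vv}s_{\vv'}]|\leq|\ip{\vv}{\vv'}|$, its size $N$ satisfies $N^2\delta^2\leq N+N^2\delta^2/2$. Thus $N\leq2/\delta^2$. By maximality and the bound on spherical caps, $\mathcal G$ has measure at most $4\delta^{-2}e^{-d\delta^4/8}$.

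The inputs and the randomness of a learner are independent of $\vv$. Given these, it can output at most $2^n$ predictors. It therefore reaches loss $\tau_1+\delta$ with probability at most $2^{n+2}\delta^{-2}e^{-d\delta^4/8}$, which tends to zero for $n\leq cd$.

\emph{(c)} Take $b$ from Lemma~\ref{lem:dual} for one fixed $k$. With uniform labels, the infimum is $\log2$. With $\E[y\mid\x]=b(u)$ and $\w=\mu\vv$, the loss is at most
\begin{equation}
\log2+\frac{a^2}{8}\E[\psi(\mu u)^2]-\frac a2\E[b(u)\psi(\mu u)].
\end{equation}
For a small fixed $a>0$, this is below $\log2$ by a constant. For $n\leq d/10$, Eqs.~\ref{eq:chi} and~\ref{eq:sphere} give $\chi^2<0.12$. The total variation distance is then below $0.18$, whereas success with probability $2/3$ needs at least $1/3$.

\emph{(d)} Here $\Gamma$ is bounded and Lipschitz, so every task is regular. Let $b(u)=(e^{-1/2}-\cos u)/2$, which is orthogonal to $1$ and $u$. The bound on total variation in (c) applies again. With uniform labels, the loss is always at least $\log2$. With $\E[y\mid\x]=b(u)$ and $s=\ip{\w}{\vv}$, it equals
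\begin{equation}\label{eq:saddle}
\log2+F(\|\w\|^2)-\tfrac14e^{-(1+\|\w\|^2)/2}(\cosh s-1),
\end{equation}
where $F(\|\w\|^2)=\E\log\cosh(f/2)$ is smooth and $F(\rho)=3\rho^2/32+O(\rho^3)$.

On a ball of small absolute radius $r_0$, the gradient is
\begin{equation}
\lambda(\w)\,\w-\tfrac14e^{-(1+\|\w\|^2)/2}\sinh(s)\,\vv,
\end{equation}
with $0\leq\lambda(\w)\leq C_0\|\w\|^2$. Inside this ball, a step multiplies $s$ by a factor in $[1.1,1.2]$ and does not lengthen the component orthogonal to $\vv$, which starts with norm at most $1/d$. With probability $1-o(1)$ over $\vv$, initially $|s|\geq d^{-2}$. Within $C\log d$ steps, $|s|$ then lies in $[r_0/2,\,3r_0/5]$. At that point, Eq.~\ref{eq:saddle} is below $\log2$ by a constant. The gradient is $(5/4)$-Lipschitz, so later steps of size one do not increase the loss. An accurate estimate of $\tau_T$ would therefore distinguish the two hypotheses, which is impossible for $n\leq d/10$.
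\end{proof}

\end{document}
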